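# A Prior-Free Surrogate Relation between a Joint Embedding Loss and Downstream Classification in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint embedding methods learn a representation before the downstream classes are known. Existing transfer bounds nevertheless match the embedding dimension, or the weight of the contrastive term, to the number of classes or to their prior. We show that a different loss removes this dependence, and that tuning cannot. First, in every dimension there is a three-class problem on which unit-norm VICReg and Spectral Contrastive loss merge two classes for every choice of hyperparameters. Next, we prove a transfer bound for the LinLog energy from graph drawing, used as a pretext loss. Suppose augmentations leave each class with probability at most $\alpha$ and connect it internally with conductance at least $\gamma$. Then a linear classifier has error $O(\alpha/\gamma)$ on every class, up to an arbitrarily small numerical floor. This holds in dimension two, for any number of classes, any prior, and all such tasks simultaneously. An excess pretext risk $\Delta$ affects only classes of probability below $\sqrt\Delta$. We give lower bounds for both $\alpha/\gamma$ and $\sqrt\Delta$, and a PAC-Bayesian end-to-end guarantee with logarithmically many labels per class.

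**Keywords:** Self-supervised learning, transfer bounds, class imbalance, LinLog energy, PAC-Bayes bounds

## 1. Introduction

Self-supervised learning (SSL) is meant to produce one representation for many tasks. An encoder is trained on pairs of augmented views in a pretext task, and a simple classifier is later fitted on top of it. A transfer bound explains this pipeline by showing that the pretext loss is a surrogate for the downstream loss. Ideally, the pretext task would need to know neither how many classes there are nor how frequent they are.

Wasserer, Fleissner and Ghoshdastidar (2026) prove transfer bounds for unit-norm versions of VICReg (Bardes et al., 2022), Barlow Twins (BT; Zbontar et al., 2021) and the Spectral Contrastive loss (SCL; HaoChen et al., 2021). They control the downstream squared loss when the ratio of contrastive weight to invariance weight equals the number of classes $C$. For a non-uniform prior, the ratio must be the inverse probability of the rarest class. Their bound also contains a label-dependent term $\sigma'$ measuring the spread within classes. They propose designing pretext losses backwards from the downstream task, and adapting them to long-tailed priors, on which standard losses deteriorate (Assran et al., 2022). This leads to our question:

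*Is there a single pretext loss that is a surrogate for every class that the augmentations make identifiable, regardless of the number and sizes of the classes?*

Earlier results leave this open. The spectral analyses of HaoChen et al. (2021, 2022) need a dimension proportional to the number of clusters, and they lose a square in the conductance. They bound an average error, which need not control a rare class. Liu et al. (2022) prove robustness to imbalance in a three-class linear model. The fast transductive rate of Oberman (2026) assumes balanced components. Nguyen et al. (2026) study optimal contrastive representations under imbalance, and Jeong et al. (2026) correct for imbalance using labels.

The loss that answers the question comes from graph drawing. It is the LinLog energy of Noack (2007), which combines an unsquared attraction with a logarithmic repulsion. Noack relates the distance between two communities to the edge density between them, and treats the case of more communities as an approximation (Noack, 2009, Section III). Planar guarantees exist for t-SNE on geometrically separated clusters (Arora et al., 2018), and planar contrastive embeddings can work in practice (Böhm et al., 2023). We know of no earlier transfer bound that is uniform over the number and sizes of the classes in a fixed dimension. Table 1 compares the closest results.

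| | Pretext loss | Dimension | Dependence on the task | Guarantee |
|---|---|---|---|---|
| HaoChen et al. (2021) | SCL, unnormalized | $d\ge 2C$ | through $d$ | average error $\tilde O(\alpha/\rho^2)$ |
| Wasserer et al. (2026) | VICReg, BT, SCL | any | ratio $C$ or $1/\min_c\pi_c$ | average squared loss, up to $\sigma'$ |
| This work | LinLog | any $d\ge2$ | only a floor $\varepsilon\le\min_c\pi_c$ | error $O((\alpha+\varepsilon)/\gamma)$ on each class |

Table 1: Transfer bounds for classification. Here $\pi_c$ is the prior of class $c$, and $\rho$ is a multiway conductance. Unlike $\gamma$, it allows a class to consist of several clusters.

**Contribution.** Our main result, Theorem 6, answers the question affirmatively. We proceed as follows.

- We show that the standard losses have a *resolution limit*: they merge rare classes. Smooth changes to the contrastive term do not remove it. For VICReg and SCL, neither does tuning.
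- We prove a *per-class transfer bound* for LinLog with constants independent of the dimension, the number of classes and the prior. The spread within a class is bounded in the proof and does not appear in the result.
- We derive an *end-to-end bound* for finitely many unlabeled and labeled samples.
- We prove *lower bounds* on the error and on the excess risk needed to resolve a class.

## 2. Preliminaries

We describe the data model, then the losses, and then the PAC-Bayesian inequality that we use.

**The Two-Stage Pipeline.** Let $\mathcal X$ be a finite set of views. Its size enters none of our bounds. A positive pair $(x,x^+)$ consists of two independent augmentations of a random anchor. We write $w$ for its symmetric law, $w(A,B)=\mathbb P(x\in A,\,x^+\in B)$, and $p>0$ for its marginal. An encoder is a map $f:\mathcal X\to\mathbb R^d$. Throughout, $d\ge2$.

**Downstream Task.** A task is a family of disjoint nonempty classes $S_1,\dots,S_C\subseteq\mathcal X$ with priors $\pi_c=p(S_c)$. The classes need not cover $\mathcal X$. The error of a classifier on class $c$, written $\mathrm{err}_c$, is its probability of misclassifying $x\sim p(\cdot\mid S_c)$.

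**Definition 1 (Identifiable class)** *Let $\alpha\ge0$ and $\gamma\in(0,1]$. A set $S$ is an $(\alpha,\gamma)$-class if*
$$w(S,S^c)\le\alpha\,p(S)\qquad\text{and}\qquad w(A,S\setminus A)\ge\gamma\,\frac{p(A)\,p(S\setminus A)}{p(S)}\quad\text{for all }A\subseteq S.$$
*It is an $(\alpha,\gamma)$-class relative to $f$ if the second inequality is required only for its convex pieces, that is, for $A=S\cap f^{-1}(K)$ with $K\subseteq\mathbb R^d$ convex.*

This is a variant of the cluster assumption of HaoChen et al. (2022). The parameter $\gamma$ measures augmentation strength, and positives drawn independently from a class give $\gamma=1$. The relative version is weaker, and does not require $S$ to be connected by augmentations.

**Pretext Task.** For unit-norm encoders, Wasserer et al. (2026) study
$$\mathcal L_{\rm VICReg}(f)=\beta\,\mathbb E\|f(x)-f(x^+)\|^2+\lambda\big\|\mathbb E[f(x)f(x)^\top]-I/d\big\|_F^2,$$
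$$\mathcal L_{\rm BT}(f)=\big\|\mathbb E[f(x)f(x^+)^\top]-\beta I\big\|_F^2 .$$
SCL is VICReg with $\beta=1$.

For unnormalized encoders, fix $\varepsilon\in(0,1]$ and put $\psi(z)=\log\max(\|z\|,\varepsilon)$. With $x,x'\sim p$ independent, the *LinLog loss* is
$$\mathcal L(f)=\mathbb E\|f(x)-f(x^+)\|-\mathbb E\,\psi\big(f(x)-f(x')\big)+\varepsilon\,\mathbb E\|f(x)-f(x')\|.\tag{1}$$
It is continuous and coercive modulo translations, so it has a minimizer. We write
$$\Delta(f)=\mathcal L(f)-\min_{g:\mathcal X\to\mathbb R^d}\mathcal L(g),\qquad \bar\alpha=\alpha+\varepsilon,\qquad\kappa=\bar\alpha/\gamma .$$

The floor $\varepsilon$ keeps the loss finite and may be arbitrarily small. There is no ratio to tune: without the floor, weights $\beta$ and $\lambda$ on the first two terms only rescale the embedding by $\lambda/\beta$.

**PAC-Bayesian Framework.** Losses extend to distributions $Q$ over encoders by averaging. We use the following two-sided bound of van Elst and Ghoshdastidar (2025); see also Theorem 3 and Lemma 13 of Wasserer et al. (2026).

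**Theorem 2 (PAC-Bayes bound under bounded differences)** *Let $\hat{\mathcal L}(f)$ be a function of $n\ge2$ i.i.d. samples with mean $\mathcal L(f)$. Suppose that replacing one sample changes it by at most $\Gamma/n$. For any data-free prior $Q_0$, with probability at least $1-\delta$, all $Q$ satisfy*
$$|\mathcal L(Q)-\hat{\mathcal L}(Q)|\le G(Q):=\Gamma\sqrt{\frac{\mathrm{KL}(Q\|Q_0)+\log(2n/\delta)}{2(n-1)}}.$$

## 3. Transfer Analysis without Knowledge of the Classes

We first show why the standard losses fail. We then establish the transfer bound for LinLog, and finally pass to finite samples.

### 3.1. The Resolution Limit of Standard Pretext Losses

**Theorem 3 (Standard losses merge rare classes)** *For every $d\ge2$, $\alpha\in(0,\frac12]$ and $\pi\in(0,\frac12)$, there is an augmentation distribution with three $(\alpha,1)$-classes, of priors $1-2\pi,\pi,\pi$, with the following property. In each case below, every minimizer over $f:\mathcal X\to\mathbb S^{d-1}$ maps both classes of prior $\pi$ to the same point.*

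*(a) The loss is $\beta\,\mathbb E\|f(x)-f(x^+)\|^2+\mathbb E\,\varphi(f(x_1),\dots,f(x_r))$ with $x_i\sim p$ independent. Here $\varphi$ is $C^2$, its mixed Hessians $\nabla_i\nabla_j\varphi$ for $i\neq j$ have operator norm at most $\Lambda$ on the product of unit balls, and $r(r-1)\Lambda\pi<4\alpha\beta$.*

*(b) The loss is VICReg or SCL with any $\beta>0$ and $\lambda\ge0$, and $\pi\le\frac14\min(\alpha,1/d)$.*

*(c) The loss is BT, and $\pi<\alpha\beta$.*

**Proof** See Appendix A. ■

Separating two rare classes costs order $\alpha\pi$ in invariance, while a smooth contrastive term gains only order $\pi^2$. This is the mechanism behind the resolution limit of modularity (Fortunato and Barthélemy, 2007), and it resembles minority collapse (Fang et al., 2021). Part (b) shows that raising $\lambda$ does not help. The frequent class then spreads out and makes the second moment optimal, so nothing pushes the rare classes apart.

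### 3.2. Prior-Free Transfer Bounds

Under LinLog, each class acquires its own length scale. A class of prior $\pi$ has radius $O(\pi/\gamma)$ and lies at distance $\Omega(\pi/\bar\alpha)$ from every other class. The prior cancels in the ratio of these two lengths.

The next two lemmas supply the two estimates. Put $w_\varepsilon=w+\varepsilon\,p\otimes p$ and $\partial(A)=w_\varepsilon(A,A^c)$.

**Lemma 4 (Separation)** *For every $f$, every $S\subseteq\mathcal X$ and every $t>0$,*
$$\sum_{x\in S,\;x'\notin S}p(x)p(x')\,\big(\log t-\psi(f(x)-f(x'))\big)_+\le t\,\partial(S)+\frac{\Delta(f)}2 .$$

**Proof** We translate $f(S)$ in a random direction. See Appendix B. ■

**Lemma 5 (Concentration)** *Let $S$ be an $(\alpha,\gamma)$-class relative to $f$, with prior $\pi\ge\sqrt{\Delta(f)}$ and $\kappa\le10^{-3}$. Then there is a core $S^\circ\subseteq S$ whose mean $\mu=\mathbb E[f(x)\mid S^\circ]$ satisfies*
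$$p(S^\circ)\ge(1-4\kappa)\pi,\qquad \mathbb E\big[\|f(x)-\mu\|\,\big|\,S^\circ\big]\le 26\,\pi/\gamma .$$

**Proof sketch.** The rest of the data is arbitrary and may outweigh $S$ by a factor $1/\pi$, so we need to shrink $S$ without increasing its repulsion from the rest. We compress the core, rotate it at random, and place it at the position of a random core point. Since $\psi$ is subharmonic for $d\ge2$, the expected repulsion from outside cannot increase.

Positive pairs that leave $S$ may also be arbitrarily long. We handle them with the compression $z\mapsto Rz/(R+\|z\|)$, which shortens each pair by at least the difference between the distances its endpoints move. With mean radius $\bar r$, the move saves order $\gamma\pi\bar r$ and costs order $\pi^2$. Appendix C gives the full proof.

The downstream classifier is a trimmed form of the mean classifier of Arora et al. (2019).

**Theorem 6 (Prior-free transfer bound)** *Let $f:\mathcal X\to\mathbb R^d$ with $d\ge2$. Let $S_1,\dots,S_C$ be any disjoint $(\alpha,\gamma)$-classes relative to $f$, with $\pi_c\ge\max(\varepsilon,\sqrt{\Delta(f)})$. Then there are $\mu_1,\dots,\mu_C\in\mathbb R^d$ such that the affine classifier*
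$$x\mapsto\arg\max_c\ \big(2\mu_c^\top f(x)-\|\mu_c\|^2\big)$$
*satisfies*
$$\mathrm{err}_c\le1000\,\frac{\alpha+\varepsilon}{\gamma}\qquad\text{for every }c.$$

**Proof** See Appendix D. ■

The loss does not depend on the task. One encoder therefore serves all tasks, including the levels of a class hierarchy, each with its own $\alpha$ and $\gamma$. The classifier is linear in the unit-norm feature $(f,1)/\|(f,1)\|$, so features on $\mathbb S^2$ suffice.

Classes below the threshold $\tau=\max(\varepsilon,\sqrt{\Delta(f)})$ do not harm the others. For example, if $(\alpha,\gamma)$-classes partition $\mathcal X$ and $\pi_c=O(c^{-a})$ with $a>1$, the overall error is $O(\kappa+\tau^{1-1/a})$.

A class can also be recovered when the remaining data has no structure at all.

**Corollary 7 (Every class is nearly a ball)** *Let $S$ be an $(\alpha,\gamma)$-class relative to $f$ with prior $\pi\ge\max(\varepsilon,\sqrt{\Delta(f)})$. Then some Euclidean ball $K$ satisfies*
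$$p\big(S\,\triangle\,f^{-1}(K)\big)\le\big(35\sqrt\kappa+\Delta(f)/\pi^2\big)\,\pi .$$

Conversely, tight groups in the embedding are nearly pure for every labeling that the augmentations preserve. This needs no conductance assumption.

**Proposition 8 (Label-free augmentation strength)** *Let $D_1,\dots,D_k\subseteq\mathcal X$ be disjoint, with $p(D_j)\ge q>0$ and $\operatorname{diam}f(D_j)\le R$, where $R\ge\varepsilon$. Let $y$ be any labeling with $\mathbb P(y(x)\ne y(x^+))\le\alpha$. The points of $\bigcup_jD_j$ whose label differs from the most probable label in their set have total probability at most $(2eR\bar\alpha+\Delta(f))/q$.*

Both statements are proved in Appendix D. In Proposition 8, the ratio $q/R$ plays the role of $\gamma$. Unlike $\sigma'$, it can be estimated without labels.

### 3.3. A PAC-Bayesian End-to-End Bound

Consider encoders with $\|f\|\le B$, where $B\ge1$. Given $n$ positive pairs, let $\hat{\mathcal L}$ be the unbiased estimate of (1) that uses the pairs $(x_i,x_j)$, $i\ne j$, for $(x,x')$. Set $\Gamma=6B+2\log(2B/\varepsilon)$. Let $\hat Q$ minimize $\hat{\mathcal L}(Q)+G(Q)$ over a fixed family $\mathcal Q$, and draw $f\sim\hat Q$.

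Downstream, draw $m$ labeled examples from each class. As the prototype of a class, choose the embedded example that is the center of the smallest ball containing more than $m/2$ of them (cf. Hsu and Sabato, 2016). Classify by the nearest prototype.

**Corollary 9 (End-to-end bound)** *Let $\Delta_n=\inf_{Q\in\mathcal Q}\{\mathbb E_{g\sim Q}\Delta(g)+2G(Q)\}$. Let $S_1,\dots,S_C$ be disjoint $(\alpha,\gamma)$-classes with $\pi_c\ge\max(\varepsilon,\sqrt{\Delta_n/\delta})$. With probability at least $1-2\delta-C(6000\kappa)^{m/2}$, the learned classifier has $\mathrm{err}_c\le1500\kappa$ for every $c$. Moreover, some encoder with $\|g\|\le B$ has $\Delta(g)\le2/(\varepsilon B)$.*

**Proof** See Appendix E. ■

For $\kappa\le 10^{-4}$, it thus suffices to have $m=O(\log(C/\delta))$ labels per class, whatever the imbalance.

## 4. Tightness of the Bounds

We now examine the two quantities in Theorem 6: the error $\alpha/\gamma$ and the threshold $\sqrt\Delta$.

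**Proposition 10 (Lower bounds)**

*(a) For every $d$ and $0<\alpha\le\gamma\le\frac14$, there is an augmentation distribution with the following property. For every $f:\mathcal X\to\mathbb R^d$, there is a partition into two $(\alpha,\gamma)$-classes on which every affine classifier has error at least $\alpha/(16\gamma)$.*

*(b) For every $\pi\in(0,\frac12)$, there is an augmentation distribution containing two $(0,1)$-classes of prior $\pi$ with the following property. Take any loss that is the expectation of a function of $r$ independent embedded positive pairs, bounded in absolute value by $\Lambda$. Every encoder can be changed to merge the two classes while increasing this loss by at most $2r^2\Lambda\pi^2$. For the loss (1), the increase is at most $4\pi^2\log(1/\varepsilon)$.*

**Proof** See Appendix F. ■

By (a), no pretext method improves the order $\alpha/\gamma$ in any fixed dimension. By (b), every fixed bounded minibatch loss needs excess risk $O(\pi^2)$ to guarantee that classes of prior $\pi$ are separated. For LinLog itself, the condition $\Delta\le\pi^2$ is tight up to a factor $O(\log(1/\varepsilon))$.

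## 5. Discussion and Future Work

The number of classes and their prior need not enter the design of a pretext loss. One pairwise loss in two dimensions attains the optimal order of error on every identifiable class. We close with the limits of this result.

**Optimization and inductive bias.** We give no efficient algorithm for minimizing (1), and $\Delta(f)$ cannot be computed from data. However, the proof of Theorem 6 compares $f$ only with encoders that translate, compress or rotate a convex piece of one class. The theorem therefore holds with $\Delta(f)$ replaced by the largest improvement available from these moves.

**Composite classes.** If a class is a union of several identifiable clusters, Theorem 6 applies to the clusters. The classifier then uses one prototype per cluster and is piecewise linear.

**Practical certificates.** Our constants are not optimized and are too large for numerical certificates, and we report no experiments. The margin of a class shrinks with its prior, and the unlabeled sample size in Corollary 9 grows as $\varepsilon$ decreases. The optimal unlabeled sample complexity remains open.

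## Appendix A. Proof of Theorem 3

Let $H=\{(\xi_2,\dots,\xi_d):\xi_j=\pm1\}$, $\mathcal X=H\cup\{a,b\}$ and $s=1-2\pi$. There are four anchors:

- one of probability $s$, whose views are uniform on $H$;
- one of probability $4\alpha\pi$, whose views are uniform on $\{a,b\}$;
- two of probability $(1-2\alpha)\pi$ each, whose views are always $a$ and always $b$, respectively.

Then $p(a)=p(b)=\pi$ and $w(a,b)=\alpha\pi$. The sets $H,\{a\},\{b\}$ are $(\alpha,1)$-classes. Write $z_a=f(a)$, $z_b=f(b)$ and $\mu=\mathbb E[f\mid H]$. For unit-norm $f$,
$$\mathbb E\|f(x)-f(x^+)\|^2=2s(1-\|\mu\|^2)+2\alpha\pi\|z_a-z_b\|^2.\tag{2}$$

**(a)** Let $\nu$ be the law of $f(x)$. For $|\theta|\le1$, set $\nu_\theta=\nu+\theta\pi(\delta_{z_a}-\delta_{z_b})$ and $F(\theta)=\int\varphi\,d\nu_\theta^{\otimes r}$. The values $\theta=\pm1$ correspond to mapping both $a$ and $b$ to $z_a$, or both to $z_b$.

The derivative $F''$ is $\pi^2$ times a sum of $r(r-1)$ averaged mixed second differences of $\varphi$. Each has absolute value at most $\Lambda\|z_a-z_b\|^2$. Hence
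$$\tfrac12\big(F(1)+F(-1)\big)-F(0)\le\tfrac12r(r-1)\Lambda\pi^2\|z_a-z_b\|^2 .$$
By (2), either merge saves $2\alpha\beta\pi\|z_a-z_b\|^2$ in invariance. If $z_a\ne z_b$, one of them strictly lowers the loss.

**(b)** Up to a constant, VICReg has the form in (a) with $r=2$, $\varphi(z,z')=\lambda(z^\top z')^2$ and $\Lambda=4\lambda$. Since $\pi\le\alpha/4$, part (a) covers $\varrho:=\lambda/\beta<2$.

Suppose $\varrho\ge2$. The matrix $\Sigma=\mathbb E[ff^\top]$ has trace one, and its top eigenvalue satisfies $\sigma\ge s\|\mu\|^2$. By (2),
$$\frac{\mathcal L_{\rm VICReg}(f)}{\beta}+\frac\varrho d\ \ge\ \Phi(\sigma)+2\alpha\pi\|z_a-z_b\|^2,\qquad\Phi(\sigma)=2s-2\sigma+\varrho\Big(\sigma^2+\frac{(1-\sigma)^2}{d-1}\Big).$$
The function $\Phi$ is minimized at $\sigma_*=1-(d-1)\eta$, where $\eta=(1-1/\varrho)/d\ge1/(2d)\ge2\pi$. Put $\eta_2=\eta-2\pi$ and $\eta_j=\eta$ for $j\ge3$. Define
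$$f(a)=f(b)=e_2,\qquad f(\xi)=s^{-1/2}\Big(\sqrt{\sigma_*}\,e_1+\sum_{j\ge2}\xi_j\sqrt{\eta_j}\,e_j\Big).$$
These are unit vectors, with $s\|\mu\|^2=\sigma_*$ and $\Sigma=\operatorname{diag}(\sigma_*,\eta,\dots,\eta)$. The value $\Phi(\sigma_*)$ is thus attained, so every minimizer has $z_a=z_b$.

**(c)** We have $\mathbb E[f(x)f(x^+)^\top]=s\mu\mu^\top+N$, where
$$N=\tfrac\pi2\big[(z_a+z_b)(z_a+z_b)^\top+(1-2\alpha)(z_a-z_b)(z_a-z_b)^\top\big]\succeq0 .$$
With $v=s\|\mu\|^2$, this gives
$$\mathcal L_{\rm BT}=(v^2-2\beta v)+(\|N\|_F^2-2\beta\operatorname{Tr}N)+2s\,\mu^\top N\mu+\beta^2d.$$
Let $t=z_a^\top z_b$. Apart from zeros, the eigenvalues of $N$ are $\pi(1+t)$ and $\pi(1-2\alpha)(1-t)$. The second bracket therefore has derivative at most $4\pi(\pi-\alpha\beta)<0$ in $t$.

Consider the encoder $a,b\mapsto e_2$ and $\xi\mapsto\|\mu\|e_1+\xi_2\sqrt{1-\|\mu\|^2}\,e_2$. It has the same $v$, has $t=1$, and makes the third term zero. It is strictly better than $f$ unless $z_a=z_b$. ■

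## Appendix B. Two Geometric Facts and Proof of Lemma 4

**Lemma 11 (Spherical averaging)** *For $d\ge2$, $t>0$ and $\theta$ uniform on $\mathbb S^{d-1}$, we have $\mathbb E\,\psi(z+t\theta)\ge\max(\psi(z),\log t)$.*

**Proof** The function $\log\|z\|$ is subharmonic for $d\ge2$, and so is its maximum with a constant. The mean value inequality gives the bound $\psi(z)$. Moreover, $\|z+t\theta\|$ has the same law as the norm of $te_1+\|z\|\theta$. The same inequality then gives the bound $\psi(te_1)\ge\log t$. ■

**Lemma 12 (Compression)** *For $R>0$, let $Tz=Rz/(R+\|z\|)$ and $h(z)=\|z-Tz\|=\|z\|^2/(R+\|z\|)$. With $k=R^2/((R+\|z\|)(R+\|z'\|))$,*
$$k\,\|z-z'\|\le\|Tz-Tz'\|\le\|z-z'\|-|h(z)-h(z')| .$$

**Proof** Let $\ell=\|z-z'\|$ and $u=\big|\|z\|-\|z'\|\big|\le\ell$. We have $\|Tz\|-\|Tz'\|=k(\|z\|-\|z'\|)$, and therefore $|h(z)-h(z')|=(1-k)u$. Also,
$$\|Tz-Tz'\|^2=k^2u^2+2k\big(\|z\|\|z'\|-z^\top z'\big)=k^2u^2+k(\ell^2-u^2).$$
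Since $k\le1$, this is at least $k^2\ell^2$. It also equals $k^2u^2+2ku(\ell-u)+k(\ell-u)^2$, which is at most $(ku+\ell-u)^2=(\ell-(1-k)u)^2$. ■

From now on we write $\mathcal L=\mathcal E-\mathcal H$, where the sums run over ordered pairs:
$$\mathcal E(f)=\sum_{x,x'}w_\varepsilon(x,x')\|f(x)-f(x')\|,\qquad\mathcal H(f)=\sum_{x,x'}p(x)p(x')\,\psi(f(x)-f(x')).$$

**Proof of Lemma 4** Noack (2007) displaces a cluster to derive an equilibrium condition. We use a finite random displacement, $f_\theta=f+t\theta\mathbf 1_S$. Only pairs with exactly one point in $S$ change, so $\mathcal E(f_\theta)\le\mathcal E(f)+2t\,\partial(S)$. By Lemma 11, $\mathbb E\,\mathcal H(f_\theta)-\mathcal H(f)$ is at least twice the sum in the statement. The claim follows from $\mathcal L(f_\theta)\ge\mathcal L(f)-\Delta(f)$. ■

## Appendix C. Proof of Lemma 5

**Step 1: the core.** We trim $S$ as in cut improvement and expander pruning (Andersen and Lang, 2008; Saranurak and Wang, 2019). Among the convex pieces $A$ of $S$ with $p(A)\ge\pi/2$, let $S^\circ$ minimize $\partial(A)+\frac\gamma4p(A)$. Put $q=p(S^\circ)$ and $b=\partial(S^\circ)$.

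The set $S$ is itself a candidate, and $\partial(S)\le\bar\alpha\pi$. Together with Definition 1, this gives
$$\tfrac\gamma2(\pi-q)\le b\le\bar\alpha\pi+\tfrac\gamma4(\pi-q).$$
Consequently,
$$q\ge(1-4\kappa)\pi\ge0.996\,\pi,\qquad b\le2\bar\alpha\pi.\tag{3}$$

For $x\in S^\circ$, let $z_x=f(x)-\mu$. Write $\mathbb E_\circ$ for the expectation over independent $x,x'\sim p(\cdot\mid S^\circ)$, and let $\bar r=\mathbb E_\circ\|z_x\|$. We may assume $\bar r>0$. We use Lemma 12 with $R=3\bar r$ and abbreviate $h_x=h(z_x)$.

**Step 2: compressing the core.** Let $f_1(x)=\mu+Tz_x$ on $S^\circ$, and $f_1=f$ elsewhere. By Lemma 12, a pair inside $S^\circ$ shortens by at least $|h_x-h_{x'}|$. A pair leaving $S^\circ$ from $x$ lengthens by at most $h_x$.

Let $A_t=\{x\in S^\circ:h_x\le t\}$. This is a convex piece, because $h$ increases with the norm. Integrating over levels gives
$$\begin{aligned}\mathcal E(f)-\mathcal E(f_1)&\ge2\int_0^\infty\big[w_\varepsilon(A_t,S^\circ\setminus A_t)-w_\varepsilon(S^\circ\setminus A_t,\mathcal X\setminus S^\circ)\big]\,dt\\&=2\int_0^\infty\big[\partial(A_t)-b\big]\,dt .\end{aligned}$$
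For $t<R/2$, the integrand is at least $-b$. For $t\ge R/2$, the set $A_t$ contains every core point with $\|z_x\|\le R$. Markov's inequality then gives $p(A_t)\ge2q/3\ge\pi/2$. By minimality of $S^\circ$, the integrand is at least $\frac\gamma4p(S^\circ\setminus A_t)$. Hence
$$\mathcal E(f)-\mathcal E(f_1)\ge\frac{\gamma q}2\,\mathbb E_\circ(h_x-R/2)_+-bR.\tag{4}$$

**Step 3: shrinking, rotating and recentering.** Draw $x_0\sim p(\cdot\mid S^\circ)$ and an independent uniformly random orthogonal matrix $U$. Let
$$f_2(x)=f(x_0)+\tfrac12UTz_x\quad\text{on }S^\circ,\qquad f_2=f\quad\text{elsewhere}.$$
Compared with $f_1$, distances inside $S^\circ$ are halved, and each core point moves by at most $\|z_{x_0}\|+3R/2$. With $J=\sum_{x,x'\in S^\circ}w_\varepsilon(x,x')\|Tz_x-Tz_{x'}\|$, we get
$$\mathcal E(f_1)-\mathbb E\,\mathcal E(f_2)\ge J/2-2b\bar r-3bR.\tag{5}$$

To bound $J$ from below, we decompose Euclidean distances into cuts (cf. Linial et al., 1995). Let $g(x)=Tz_x$ on $S^\circ$ and $g=0$ on $S\setminus S^\circ$. For a unit vector $\theta$ and $t>0$, put
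$$A_{\theta,t}=\{x\in S:\theta^\top g(x)>t\}=\{x\in S^\circ:R\,\theta^\top z_x-t\|z_x\|>tR\}.$$
This is a convex piece, since $z\mapsto R\,\theta^\top z-t\|z\|$ is concave. For uniform $\theta$, the symmetry $\theta\mapsto-\theta$ gives a constant $c_d>0$ with
$$\|g(x)-g(x')\|=c_d\,\mathbb E_\theta\int_0^\infty\big|\mathbf 1_{A_{\theta,t}}(x)-\mathbf 1_{A_{\theta,t}}(x')\big|\,dt .$$
We apply Definition 1 to each $A_{\theta,t}$ and integrate:
$$\sum_{x,x'\in S}w_\varepsilon(x,x')\|g(x)-g(x')\|\ge\frac\gamma\pi\sum_{x,x'\in S}p(x)p(x')\|g(x)-g(x')\| .$$
Since $\|g\|\le R$, the left side is at most $J+2bR$. Therefore
$$J\ge\frac{\gamma q^2}\pi\,\mathbb E_\circ\|Tz_x-Tz_{x'}\|-2bR.\tag{6}$$

**Step 4: the total saving.** Let $\tilde z$ be the projection of $z$ onto the centered ball of radius $R$. Then $T\tilde z$ is the projection of $Tz$ onto the centered ball of radius $R/2$. Projections are contractions, so Lemma 12 with $k\ge\frac14$ gives
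$$\|\tilde z-\tilde z'\|\le4\|T\tilde z-T\tilde z'\|\le4\|Tz-Tz'\|.$$
The function $r\mapsto r^2/(R+r)$ is convex, with value $R/2$ and slope $3/4$ at $r=R$. Thus $\|z-\tilde z\|\le\frac43(h(z)-R/2)_+$. Using $\mathbb E_\circ z_x=0$ and Jensen's inequality,
$$\bar r\le\mathbb E_\circ\|z_x-z_{x'}\|\le4\Big(\mathbb E_\circ\|Tz_x-Tz_{x'}\|+\mathbb E_\circ(h_x-R/2)_+\Big).$$
We combine this with (4), (5), (6), $q\le\pi$ and $R=3\bar r$, and then use (3):
$$\mathcal E(f)-\mathbb E\,\mathcal E(f_2)\ge\frac{\gamma q^2}{8\pi}\bar r-17b\bar r\ge\Big(\frac{0.996^2}8-34\kappa\Big)\gamma\pi\bar r\ge0.09\,\gamma\pi\bar r.\tag{7}$$

**Step 5: the logarithmic term.** Pairs outside $S^\circ$ are unchanged. For $x\in S^\circ$ and $x'\notin S^\circ$, Lemma 11 gives
$$\mathbb E_U\,\psi\big(f_2(x)-f(x')\big)\ge\psi\big(f(x_0)-f(x')\big).$$
Average over $x_0$ and sum over $x\in S^\circ$ with weights $p(x)$. The right side becomes $\sum_{x\in S^\circ}p(x)\psi(f(x)-f(x'))$, which is its value under $f$. These pairs therefore cause no expected decrease of $\mathcal H$.

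Inside $S^\circ$, Lemma 12 shows that each distance is multiplied by at least $k/2\le1$. So $\psi$ decreases by at most
$$\log(2/k)=\log2+\log(1+\|z_x\|/R)+\log(1+\|z_{x'}\|/R).$$
By Jensen's inequality,
$$\mathcal H(f)-\mathbb E\,\mathcal H(f_2)\le q^2\big(\log2+2\log\tfrac43\big)\le1.27\,\pi^2.\tag{8}$$

Finally, $\mathcal L(f)-\mathbb E\,\mathcal L(f_2)\le\Delta(f)\le\pi^2$. By (7) and (8), $0.09\,\gamma\pi\bar r\le2.27\,\pi^2$, and so $\bar r\le26\pi/\gamma$. ■

## Appendix D. Proofs of Theorem 6, Corollary 7 and Proposition 8

**Proof of Theorem 6** The claim is trivial for $\kappa>10^{-3}$. Otherwise, take the cores $S_c^\circ$ and their means $\mu_c$ from Lemma 5.

Consider two classes with $\pi_c\le\pi_{c'}$. Apply Lemma 4 to $S_c$ with $t=\pi_{c'}/\bar\alpha$, and keep only the pairs in $S_c^\circ\times S_{c'}^\circ$. For independent $x,x'$ drawn from these cores,
$$\log t-\mathbb E\,\psi(f(x)-f(x'))\le\frac{\pi_c\pi_{c'}+\pi_c^2/2}{0.996^2\,\pi_c\pi_{c'}}\le1.513 .$$
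We have $\psi(z)\le\log(\|z\|+\varepsilon)$ and $\varepsilon\le\pi_{c'}/\gamma$. Jensen's inequality and Lemma 5 then give
$$\mathbb E\,\psi(f(x)-f(x'))\le\log\big(\|\mu_c-\mu_{c'}\|+53\pi_{c'}/\gamma\big).$$
Since $e^{-1.513}\ge0.22$ and $53/\gamma\le0.053/\bar\alpha$, we obtain
$$\|\mu_c-\mu_{c'}\|\ge\frac{\max(\pi_c,\pi_{c'})}{6\bar\alpha}\qquad\text{for all }c\ne c'.\tag{9}$$
Lemma 5 and Markov's inequality also give, for every $u>0$,
$$\mathbb P\big(\|f(x)-\mu_c\|\ge u\,\big|\,S_c\big)\le4\kappa+\frac{26\pi_c}{\gamma u}.\tag{10}$$
The classifier selects the nearest $\mu_c$. By (9), it is correct on $x\in S_c$ whenever $\|f(x)-\mu_c\|<\pi_c/(12\bar\alpha)$. By (10), $\mathrm{err}_c\le316\kappa$. ■

**Proof of Corollary 7** If $\kappa>10^{-3}$, any ball that misses $f(\mathcal X)$ works. Otherwise, let $K$ have center $\mu$ and radius $u=2\pi/\sqrt{\bar\alpha\gamma}\ge\varepsilon$, and put $D=f^{-1}(K)$. By (10),
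$$p(S\setminus D)\le(4\kappa+13\sqrt\kappa)\pi\le\pi/2.$$
Pairs in $D$ satisfy $\psi\le\log(2u)$. Lemma 4 with $t=2eu$ therefore gives $\frac\pi2\,p(D\setminus S)\le2eu\bar\alpha\pi+\Delta(f)/2$. Equivalently,
$$p(D\setminus S)\le8e\sqrt\kappa\,\pi+\Delta(f)/\pi.$$
Adding the two bounds proves the claim. ■

**Proof of Proposition 8** Let $t=eR$, and translate each label class $c$ by $t\theta_c$, with independent uniform directions $\theta_c$. This raises $\mathcal E$ by at most $2t\bar\alpha$.

For a pair with different labels, two applications of Lemma 11 show that the expected new value of $\psi$ is at least the maximum of its old value and $\log t$. Such a pair gains at least $1$ if it lies within one $D_j$. Writing $q_j=p(D_j)$ and $q_{jc}=p(D_j\cap\{y=c\})$, we get
$$\sum_j\Big(q_j^2-\sum_cq_{jc}^2\Big)\le2eR\bar\alpha+\Delta(f).$$
The $j$-th term is at least $q\,(q_j-\max_cq_{jc})$, which proves the claim. ■

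## Appendix E. Proof of Corollary 9

**Pretext task.** Replacing one positive pair changes the first term of $\hat{\mathcal L}$ by at most $2B/n$. It changes the other two by at most $2(2\varepsilon B+\log(2B/\varepsilon))/n$ in total. So Theorem 2 applies with the stated $\Gamma$. With probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
$$\mathcal L(\hat Q)\le\hat{\mathcal L}(\hat Q)+G(\hat Q)\le\hat{\mathcal L}(Q)+G(Q)\le\mathcal L(Q)+2G(Q).$$
On this event, $\mathbb E_{f\sim\hat Q}\Delta(f)\le\Delta_n$. By Markov's inequality, $\Delta(f)\le\Delta_n/\delta$ with overall probability at least $1-2\delta$.

**Downstream task.** We may assume $\kappa\le10^{-3}$, so that (9) and (10) hold for such an $f$. Put $u_c=\pi_c/(54\bar\alpha)$, and call $x\in S_c$ good if $\|f(x)-\mu_c\|<u_c$. By (10), a point is bad with probability at most $1408\kappa$. At least half of the $m$ examples of a class are bad with probability at most $2^m(1408\kappa)^{m/2}\le(6000\kappa)^{m/2}$.

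Suppose that every class has a good majority. The selected ball for class $c$ then has radius below $2u_c$ and contains a good example. Its center is thus within $3u_c$ of $\mu_c$.

By (9), $\|\mu_c-\mu_{c'}\|\ge9\max(u_c,u_{c'})$. A good point of $S_c$ is therefore within $4u_c$ of its own prototype and at distance at least $5u_c$ from every other. Hence $\mathrm{err}_c\le1408\kappa$.

**Bounded encoders.** Let $f^*$ be a minimizer with mean zero. For $s\in(0,1)$,
$$0\le\mathcal L(sf^*)-\mathcal L(f^*)\le-(1-s)\mathcal E(f^*)+\log(1/s).$$
Letting $s\to1$ gives $\mathcal E(f^*)\le1$, and hence $\mathbb E\|f^*\|\le1/\varepsilon$. Apply Lemma 12 with $R=B$ and set $g=Tf^*$. Then $\|g\|\le B$ and $\mathcal E(g)\le\mathcal E(f^*)$. Moreover,
$$\mathcal H(f^*)-\mathcal H(g)\le2\,\mathbb E\log(1+\|f^*\|/B)\le2/(\varepsilon B).\qquad ■$$

## Appendix F. Proof of Proposition 10

**(a)** Let $\eta=\alpha/(4\gamma)\le\frac14$. Take two hubs of mass $(1-\eta)/2$ each and $N$ light points of mass $\eta/N$ each. For every light point and every hub, add an anchor of probability $4\gamma\eta/N$ whose views are uniform on those two points. Since $\gamma\le\frac14$, the remaining mass of every point is nonnegative. Assign it to an anchor that produces only that point.

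Each light point is now joined to each hub with weight $\gamma\eta/N$. Consider any two-class partition that separates the hubs. Its cut has weight $\gamma\eta=\alpha/4$, and both priors are at least $3/8$. A set $A$ of light points within a class $S$ has $w(A,S\setminus A)=\gamma p(A)$. Both parts are therefore $(\alpha,\gamma)$-classes.

Fix $f$. By Sauer's lemma, affine classifiers realize at most $(N+1)^{d+1}$ labelings of the light points. By Hoeffding's inequality, a uniformly random labeling lies within Hamming distance $N/4$ of a given one with probability at most $e^{-N/8}$. Choose $N$ with $(N+1)^{d+1}e^{-N/8}<1$. Then some labeling forces every affine classifier to have error at least $\eta/4=\alpha/(16\gamma)$.

**(b)** Use the distribution of Appendix A with $\alpha=0$. Let $\nu$ be the law of $(f(x),f(x^+))$, and let $F(\theta)$ be the loss evaluated at
$$\nu+\theta\pi\big(\delta_{(z_a,z_a)}-\delta_{(z_b,z_b)}\big).$$
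The values $\theta=\pm1$ correspond to the two merges. Each mixed second difference is at most $4\Lambda$ in absolute value, so $|F''|\le4r(r-1)\Lambda\pi^2$. One of the merges therefore raises the loss by at most $2r^2\Lambda\pi^2$.

For the loss (1), $F$ is quadratic, and
$$\tfrac12\big(F(1)+F(-1)\big)-F(0)=2\pi^2\big(\psi(z_a-z_b)-\varepsilon\|z_a-z_b\|-\log\varepsilon\big)\le4\pi^2\log(1/\varepsilon).\qquad ■$$
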